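# Optimal Link Prediction in the Deterministic Latent Space Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Counting common neighbors is known to be a sound way to predict links when nodes lie in a latent space and nearby nodes are joined. We determine how well *any* predictor can do. We take $N$ uniform points on a flat torus of fixed dimension $D\ge2$ and link those within distance $r$, where $r\to0$ and the expected degree $\Delta$ grows faster than $\log\log N$. Each pair is observed independently with a fixed probability $p\in(0,1)$. We prove that the least possible expected logarithmic loss on the hidden pairs tends to exactly $D(1-p)/p$ nats per node, whatever the degree. A polynomial-time predictor that reads only $h$ hops around a pair comes within a factor $1+O(1/h)$ of this limit. It misclassifies $O(1)$ pairs per node. Thresholding the common neighbor, Adamic/Adar or truncated Katz score misclassifies $\Omega(\sqrt\Delta)$.

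## 1 Introduction

Link prediction asks which unobserved pairs in a network are linked. Simple local scores do well at it (Liben-Nowell & Kleinberg, 2003), and (Sarkar et al., 2010) gave a reason. When links join nodes that are close in a latent space, these scores estimate the latent distance.

That analysis compares heuristics with one another, and it leaves three questions open: (1) how predictable are the links of such a graph, (2) how far from this limit are the heuristics, and (3) does reaching the limit require a global view of the graph or an intractable computation? We answer all three in the deterministic model with identical radii.

Throughout, the nodes are uniform on a torus of fixed dimension $D\ge2$, the radius tends to zero, the expected degree satisfies $\Delta/\log\log N\to\infty$, and pairs are observed independently with a fixed probability $p\in(0,1)$. Under these assumptions we prove the following.

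- The Bayes-optimal logarithmic loss on the hidden pairs is $D(1-p)/p+o(1)$ nats per node (Theorem 6.7). Their joint conditional entropy is $D\log(1/p)+o(1)$ per node. The radius and the degree disappear from the limit.
- For each large fixed $h$, a randomized polynomial-time predictor that knows the model parameters and reads $h$ hops attains this loss up to a factor $1+O(1/h)$. Its number of mistakes per node is bounded, and is asymptotically within $O(h^{-1/2})$ of the optimum (Corollary 6.8).
- Every rule based on the common neighbor count and the two degrees makes $\Omega(\sqrt\Delta)$ mistakes per node. So does every threshold rule based on Adamic/Adar, or on a nonnegative combination of path counts of bounded length (Theorem 3.1).

Section 2 reviews earlier work and defines the model. Section 3 treats the heuristics. Section 4 proves a scaling law for pairs whose distance is close to the radius. Section 5 derives the lower bound from it, and section 6 constructs the matching predictor. Section 7 discusses the results.

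## 2 Review of Previous Studies

### 2.1 Link Prediction

Common neighbors, the weighted count of (Adamic & Adar, 2003) and path ensembles (Katz, 1953) were analyzed in Euclidean latent spaces by (Sarkar et al., 2010). Degree weights in hyperbolic space were studied by (Shi & Meyer, 2026). (Zhang & Chen, 2018) showed that several global heuristics can be approximated from a few hops. None of these works identifies the optimal predictor. Minimax rates for general graphon classes are known (Gao et al., 2015), but they do not give the Bayes risk of this model.

A second line of work estimates latent distances (Arias-Castro et al., 2021; Dani et al., 2022; Huang et al., 2026). For planar pairs near the threshold, the bound of (Dani et al., 2022) has order $r\sqrt{\log N/\Delta}$. Optimal prediction is decided at the finer scale $r/\Delta$, and it needs the posterior distribution at that scale, not only an estimate. The entropy of geometric graphs has also been studied (Baker & Dettmann, 2025). Counting arguments (McDiarmid & Müller, 2014) leave an additive $O(N)$ undetermined, which is the order of the quantity we compute.

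The closest precedent for our formula is the learning curve of (Amari, 1993); see also (Haussler et al., 1994). A regular noiseless classifier with $k$ parameters, trained on $m$ independent inputs, has logarithmic loss about $k/m$ as $m\to\infty$ with $k$ fixed. Formally putting $k=DN$ suggests our answer, and we borrow the idea of obtaining it by rescaling. However, here the number of parameters grows, and all the examples are functions of the same $N$ points. The main work is to recover the scale invariance despite this dependence.

### 2.2 The Latent Space Model

We use the deterministic version, due to (Sarkar et al., 2010), of the model of (Hoff et al., 2002). We place it on a torus to remove boundary effects. The positions $x_1,\dots,x_N$ are independent and uniform on $\mathbb R^D/\mathbb Z^D$, and $i\sim j$ iff $d_{ij}\le r$. Let $V(R)$ be the volume of the ball $B(R)$, and let $\Delta=NV(r)$. **Every result below assumes**
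$$D\ge2\text{ and }p\in(0,1)\text{ are fixed},\qquad r\to0,\qquad \Delta/\log\log N\to\infty. \tag{1}$$

We rescale lengths so that $r=1$. There are then $\lambda=\Delta/V(1)$ nodes per unit volume. For a pair $e$, put $\sigma_e=-1$ if it is linked and $\sigma_e=+1$ otherwise. Logarithms are natural. The constants $c,C>0$ may depend on $D$, $p$, and the window radius $R$ introduced later.

**The prediction problem.** Each pair has an independent mark $\omega_e$, uniform on $[0,1]$, and is *observed* if $\omega_e\le p$. A predictor knows $D,p,N,r$, the set of observed pairs and their values. It can simulate the marks of observed pairs. For each hidden pair it outputs a distribution $q_e$ on $\{\pm1\}$. Its loss is
$$L(q)=\frac1N\,E\sum_{e\text{ hidden}}-\log q_e(\sigma_e).$$
Let $\mathrm{Err}(q)$ be the expected number of hidden pairs misclassified by rounding $q_e$, divided by $N$. The minima over all predictors are $L^*$ and $\mathrm{Err}^*$. A predictor *reads $h$ hops* if it uses only pairs of nodes within $h$ observed links of the target pair.

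For side information $Y$ independent of the marks, define
$$\ell(t\mid Y)=\frac1N\sum_e H\big(\sigma_e\mid Y,\ \{(e',\sigma_{e'}):e'\ne e,\ \omega_{e'}\le t\}\big).$$
Write $\ell(t)$ when there is no side information. Then $L^*=(1-p)\ell(p)$. Conditioning reduces entropy, so $\ell(t\mid Y)$ is nonincreasing in $t$ and is at most $\ell(t)$. The chain rule, applied in order of increasing marks, gives
$$\frac1N H\big((\sigma_e)_{\omega_e\le t}\mid Y,\omega\big)=\int_0^t\ell(z\mid Y)\,dz. \tag{2}$$
This is the area identity of coding theory (Ashikhmin et al., 2004).

## 3 Common Neighbors and Short Paths

We compute all scores from the observed links. Let $A(d)$ be the volume of the intersection of two unit balls at distance $d$. Let $\eta_k$ count the simple paths of length $k$ between the two target nodes. A *threshold rule* predicts a link when its score exceeds a number, which may depend on $N$.

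**Theorem 3.1** *Each of the following has $\mathrm{Err}=\Omega(\sqrt\Delta)$:*

*(a) any rule that depends only on $\eta_2$ and the two degrees;*

*(b) any threshold rule for the Adamic/Adar score, which sums $1/\log\deg$ over the common neighbors;*

*(c) any threshold rule for $\sum_{k=2}^K w_k\eta_k$, with $K$ fixed and nonnegative weights that are not all zero.*

**Proof:** (a) Given $d_{ij}=d$, another node is an observed neighbor of both $i$ and $j$ with probability $p^2A(d)\lambda/N$. It is an observed neighbor of $i$ only with probability $(pV(1)-p^2A(d))\lambda/N$, and likewise for $j$. For small $z$, the divergence between the resulting multinomial laws at $d=1-z$ and $d=1+z$ is at most $C\lambda z^2$. For $z\le c/\sqrt\lambda$, the two error probabilities therefore sum to at least $1/2$. There are $\Theta(\sqrt\lambda)$ hidden pairs per node at such distances.

(b), (c) Take $|d-1|\le\lambda^{-1/2}$. We claim that a rescaled score equals $m(d)+\lambda^{-1/2}(Z+o_P(1))$. Here $m$ is uniformly Lipschitz, and $Z$ is asymptotically centered normal with variance between two positive constants. Given this, wherever the threshold lies relative to $m(1)$, the pairs on one side of $d=1$ are misclassified with probability at least $c$.

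For (b), concentration of the degrees shows that the score times $\log(p\Delta)$ is $\eta_2+O_P(\sqrt\lambda/\log\lambda)$. Since $\eta_2$ is binomial, the claim follows.

For (c), condition on the number $n\asymp\lambda$ of other nodes within distance $K+1$ of $i$. Rescale the score to a convex combination, over $k$, of the fractions of ordered $(k-1)$-tuples that form a path. Its Hoeffding decomposition is $m(d)+n^{-1}\sum_l(z_l-Ez_l)+O_P(1/n)$. The $z_l$ are independent, bounded and nonnegative, with mean at least $c$. They vanish when $l$ is farther than $K$ from $i$, so their variance is at least $c$. The central limit theorem gives the claim. ■

## 4 A Scaling Law for Borderline Pairs

Once positions are known to within $O(1/\lambda)$, only pairs at distance $1\pm O(1/\lambda)$ remain in doubt. Their constraints are nearly linear, so the posterior is nearly log-concave.

**Linearized systems.** Let $\phi(z)=\log(1+e^{-z})$. This function is convex and 1-Lipschitz, and $e^{-\phi(z)}+e^{-\phi(-z)}=1$. A *system* on $n$ nodes is a set of pairs $e=(i,j)$ with coefficients $a_e\in\mathbb R^D$ and $b_e\in\mathbb R$. Put
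$$\Psi(g)=\sum_e\phi\big(b_e+a_e\cdot(g_i-g_j)\big),\qquad F=-\log E_g\,e^{-\Psi(g)},$$
where $g$ is standard Gaussian in $\mathbb R^{Dn}$. We call $F$ the *code length*. We write $\langle\cdot\rangle$ for the average under the Gaussian law reweighted by $e^{F-\Psi}$.

**Lemma 4.1** *(a) $F\ge0$, and adding terms increases $F$. Any two systems satisfy $F'\le F+\langle\Psi'-\Psi\rangle$.*

*(b) $\langle|g|^2\rangle\le4F+2Dn$.*

*(c) If the Gaussian is given mean $m$, the new code length satisfies $|F^m-F|\le F/M+M|m|^2$ for every $M\ge1$.*

**Proof:** Part (a) follows from $\phi\ge0$ and Jensen's inequality. The reweighted law has divergence $F-\langle\Psi\rangle\le F$ from the Gaussian. The entropy inequality applied to $|g|^2/4$ gives (b). Applied to linear functions, it gives $|\langle g\rangle|\le\sqrt{2F}$. The Gibbs variational principle then yields
$$F^m\le F-m\cdot\langle g\rangle+|m|^2/2\le(\sqrt F+|m|/\sqrt2)^2.$$
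The same holds with $F$ and $F^m$ exchanged, which implies (c). ■

We also use Theorem 1 of (Dalalyan, 2017). Let $U$ be 1-strongly convex on $\mathbb R^k$ with $K$-Lipschitz gradient, and let $\eta\le2/(1+K)$. Consider the Langevin iteration $g^{j+1}=g^j-\eta\nabla U(g^j)+\sqrt{2\eta}\,\xi^j$, with independent standard Gaussians $\xi^j$. The quadratic Wasserstein distance $W_j$ from the law of $g^j$ to the law proportional to $e^{-U}$ satisfies
$$W_j\le(1-\eta)^jW_0+2K\sqrt{\eta k}. \tag{3}$$

**Systems built from points.** For points $y_1,\dots,y_n$, define the *slack* and the *direction* of a pair by
$$s_e=\lambda(|y_i-y_j|-1),\qquad\theta_e=(y_i-y_j)/|y_i-y_j|.$$
Given signs $\sigma_e$, the system with parameters $(t,M,\tau,B)$ is
$$\Psi(g)=\sum_{\omega_e\le t,\ |s_e|\le B}\phi\Big(\sigma_e\,\frac{s_e+M\theta_e\cdot(g_i-g_j)}{\tau}\Big). \tag{4}$$
It describes positions $y_i+Mg_i/\lambda$ under a linearized logistic link of width $\tau/\lambda$.

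For the local predictor we need bounded regions. A *type* is a position in $\mathbb R^D$ together with some auxiliary bits. A *$\delta$-window* of radius $R\ge5$ is a finite measure $\mu$ on types whose position marginal has a density $w\le1$, with $w\ge1-\delta$ on $B(R-\delta)$ and $w=0$ outside $B(R+\delta)$. For all types $a$ and all $z>0$,
$$\mu\{b:|d_{ab}-1|\le z\}\le Cz. \tag{5}$$

We use (4) in two ensembles.

(I) The $y_i$ are $n=N$ uniform points on the torus. The signs are $\tilde\sigma_e=\mathrm{sign}(s_e+M\theta_e\cdot(g_i^*-g_j^*)+\tau Z_e)$, with independent standard Gaussian $g_i^*$ and standard logistic $Z_e$.

(II) The $y_i$ are the positions of $n$ independent samples from a normalized $\delta$-window, where $\delta\to0$ and $n/(\lambda V(R))\to\beta>0$. The signs are $\mathrm{sign}(s_e)$.

**Lemma 4.2** *In both ensembles the graph of terms, with its coefficients, converges locally in distribution to a random tree. The children of a node have $(\theta,s)$ given by a Poisson process on $S^{D-1}\times[-B,B]$. In (I) its intensity is $t\,d\theta\,ds$. In (II) the root is uniform in $B(R)$, and the intensity at position $y$ is $\beta t\,d\theta\,ds$, restricted to $y-\theta\in B(R)$. The signs follow the rule of the ensemble.*

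**Proof:** Explore a fixed number of generations from a uniform node. The neighbors of a node are a thinned binomial sample from an annulus of width $2B/\lambda$, and they converge to the stated process. Since $D\ge2$, the limiting positions are almost surely distinct, and distinct unit spheres meet in a set of surface measure zero. Hence the explored annuli overlap in volume $o_P(1/\lambda)$. So cycles have vanishing probability, and successive offspring processes become conditionally independent. The signs are almost surely continuous functions of the limiting data. ■

**Theorem 4.3** *In each ensemble, $EF/n$ converges to a limit $f(t,M,\tau,B)$. In (II), the limit depends on the windows only through $R$ and $\beta$. For $\kappa\ge1$ and $\kappa t\le1$,*
$$\boxed{f(\kappa t,M,\tau,B)=f(t,\kappa M,\kappa\tau,\kappa B).} \tag{6}$$

**Proof:** The substitution $s\mapsto\kappa s$ shows that the two limiting trees, with their coefficients, have the same law. It therefore suffices to approximate $EF/n$ arbitrarily well by the expectation of a bounded continuous function of a finite neighborhood of a uniform node. Constants in this proof may depend on all the parameters.

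Delete every term incident to a node of degree above $K$. Let $F_K$ be the resulting code length, and let $k_i$ count the deleted terms at $i$. The coefficients are bounded, so $EF\le E\,E_g\Psi\le Cn$. Lemma 4.1(a,b) and Cauchy–Schwarz give
$$0\le E(F-F_K)/n\le C\Big(\frac1nE\sum_ik_i^2\Big)^{1/2}.$$
Degrees have bounded third moments. By Lemma 4.2, the upper limit of the right side tends to zero as $K\to\infty$.

For the truncated system, $F_K=\int_0^1\langle\Psi\rangle_z\,dz$, where $\langle\cdot\rangle_z$ has potential $|g|^2/2+z\Psi$. This potential is 1-strongly convex with $C_K$-Lipschitz gradient, and $\Psi$ is $C_K\sqrt n$-Lipschitz. Start the Langevin iteration at zero, so that $W_0\le C_K\sqrt n$ as in Lemma 4.1(b). By (3),
$$|\langle\Psi\rangle_z-E\Psi(g^j)|\le C_Kn\big((1-\eta)^j+\sqrt\eta\big).$$
Choose $\eta$ small and then $j$ large. Each Langevin step passes information across one term only. Hence $\int_0^1E\Psi(g^j)\,dz$ is the sum, over nodes, of a bounded continuous function of their $(j+3)$-neighborhoods. ■

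Local limits are a standard route to such results (Aldous & Steele, 2004). What matters here is that the slacks need only be independent *locally*.

## 5 A Lower Bound for Every Predictor

We help the predictor by revealing approximate positions. Write $x_i=y_i+Mg_i^*/\lambda$, with the $y_i$ uniform on the torus and the $g_i^*$ independent standard Gaussians. The $x_i$ are then uniform, as required. Let
$$H_N(t,M)=\frac1NH\big((\sigma_e)_{\omega_e\le t}\mid y,\omega\big).$$

**Lemma 5.1** *If $\kappa>1$ and $\kappa p\le1$, then $H_N(\kappa p,M)-H_N(p,\kappa M)\to0$.*

**Proof:** Build ensemble (I) from the same $y$ and $g^*$. Its $EF$ is exactly the conditional entropy of the signs $\tilde\sigma_e$ in (4), given $y$ and $\omega$.

If $|s_e|\le B$, a Taylor expansion of the distance gives $P(\sigma_e\ne\tilde\sigma_e\mid y)\le C\tau/M+o(1)$. There are $O(BN)$ such pairs in expectation. If $|s_e|>B$, then $P(\sigma_e\ne\mathrm{sign}(s_e)\mid y)\le C\exp(-cs_e^2/M^2)$. For $z\ge1$, the expected number of pairs with $|s_e|\le z$ is at most $CNz^D$.

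By subadditivity, $|NH_N(t,M)-EF|$ is at most the sum of the conditional entropies of these disagreement indicators. Hence $\limsup_N|H_N(t,M)-f(t,M,\tau,B)|$ tends to zero as $\tau\to0$ and then $B\to\infty$. Now apply (6). ■

**Lemma 5.2** *For $\kappa>1$,*
$$\liminf_{M\to\infty}\ \liminf_{N\to\infty}\ [H_N(p,\kappa M)-H_N(p,M)]\ge D\log\kappa.$$

**Proof:** Put $K=\kappa M$, $B=K^{3/2}$ and $x=y+Kg/\lambda$. Estimate $g_i$ by
$$\hat g_i=\frac1{2pKV(1)}\sum_{j:\ \omega_{ij}\le p,\ |s_{ij}|\le B}\sigma_{ij}\theta_{ij}.$$
Given $y_i$ and $g_i$, the contributions of the different $j$ are independent, and the variance of $\hat g_i$ is $O(B/K^2)$. The conditional mean of the sum is $O(B)$ and converges to
$$2p\int\theta\;E_{g_j}\big[K\theta\cdot(g_i-g_j)\big]_B\,d\theta,$$
where $[\cdot]_B$ clips to $[-B,B]$. Without clipping, this is $2pKV(1)g_i$. Since $B/K\to\infty$, the error $\varepsilon^2=E|\hat g_i-g_i|^2$ tends to zero in the iterated limit.

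Write $g=ag'+g''/\kappa$, with $g',g''$ independent standard Gaussians and $a^2=1-\kappa^{-2}$. Revealing $g'$ reduces the position noise from $K$ to $M$. So the difference in the lemma equals $1/N$ times the mutual information between $g'$ and the observed signs, given $y$ and $\omega$.

Each coordinate of $g_i'-ag_i$ has variance $\kappa^{-2}$. Thus $E|g_i'-a\hat g_i|^2\le(\sqrt D/\kappa+\varepsilon)^2$. The Gaussian maximizes entropy for a given second moment, so the information per node is at least $-D\log(1/\kappa+\varepsilon/\sqrt D)$. ■

**Theorem 5.3** $\liminf L^*\ge D(1-p)/p$.

**Proof:** By (2) and monotonicity,
$$\ell(p)\ge\ell(p\mid y)\ge\frac{H_N(\kappa p,M)-H_N(p,M)}{(\kappa-1)p}.$$
The two lemmas give $\liminf\ell(p)\ge D\log\kappa/((\kappa-1)p)$. Let $\kappa\downarrow1$. ■

## 6 An Optimal Predictor using Bounded Neighborhoods

The predictor embeds a neighborhood coarsely, refines the embedding, and then averages over a system of the form (4). The three stages use disjoint sets of pairs.

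Fix an integer $R\ge5$. Each node independently becomes an *anchor* with probability $1/R$, a *landmark* with probability $1/R$, and a *core* node with probability $\beta=1-2/R$. Put $\delta=\lambda^{-1/20}$. An event is *negligible* if its probability is at most $\exp(-\lambda^c)$.

**Coarse positions from common neighbors.** For a node $a$ and an anchor $b$, count the anchors joined to both by observed links. The mean count is $(1+O(1/N))p^2\lambda A(d_{ab})/R$. Inverting this relation gives an estimate of $\min(d_{ab},3/2)$.

A *frame* is a set of $D+1$ anchors whose estimated distances are within a small constant of those of a right-angled simplex with legs $1/8$. For each anchor $o$, place a frame with apex $o$ according to its estimated distances, with $o$ at the origin. Then run $4R+4$ rounds. In each round, take every unplaced node within estimated distance 1 of all members of a placed frame, and place it by trilateration from the first such frame. Call the placement $\Phi_0$. The *window of $o$* consists of the non-anchors with $|\Phi_0|\le R$.

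The type of a non-anchor records its position and which of its pairs with anchors, and with the successive landmarks of the window, are observed.

**Lemma 6.1** *Outside a negligible event, the following hold in suitable coordinates centered at $o$. The window contains all non-anchors in $B(R-1)$, and $|\Phi_0-x|\le\lambda^{-1/3}$ on it. It has $(1+o(1))\lambda V(R)/R$ landmarks and $(1+o(1))\beta\lambda V(R)$ core nodes. Conditionally on the anchor data and on membership, its nodes are independent samples from a normalized $\delta$-window $\mu$.*

**Proof:** Only nodes within distance $O(R)$ of $o$ take part. The derivative of $A$ is bounded away from zero on $[0,3/2]$. Chernoff bounds and the Vapnik–Chervonenkis inequality for intersections of two balls give three properties of the anchor data, outside a negligible event. First, every ball of a small fixed radius near $o$ contains an anchor. Second, all estimates between these anchors have error at most $\lambda^{-2/5}$. Third, a non-anchor at any position near $o$ has equally accurate estimates, except with negligible probability over its own bits.

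Frames are then uniformly well conditioned. Each round extends the placed ball by at least $1/4$ and multiplies the error by at most a constant. The final error is $O(\lambda^{-2/5})$.

Let $\mu$ be the product of Lebesgue measure and the law of the bits, restricted to accurate types that enter the window. Given the anchor data, non-anchors are independent, and it is negligible that a nearby one is inaccurate. Chernoff bounds give the counts. ■

**Refinement.** Norms below are in $L^2(\mu)$. An *infinitesimal motion* is a field $b+\Omega x$ with $\Omega$ antisymmetric. For a placement $\Phi=x+u$, let $\hat d_{ab}=|\Phi(a)-\Phi(b)|$. A pair *disagrees* if exactly one of $d_{ab}$ and $\hat d_{ab}$ is at most 1. The next lemma is proved in the appendix.

**Lemma 6.2** *Let $\nu=1/(D+1)$. For all sufficiently small $\delta$, every $\delta$-window and every measurable $u$ with $|u|\le\delta$ satisfy the following.*

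*(a) The function $\Lambda_K(a)=\mu\{b:|u_b|>K,\ |d_{ab}-1|\le6|u_b|\}$ obeys $\|\Lambda_K\|\le C\|u\|^{1+\nu}K^{-\nu}$ for all $K>0$.*

*(b) If $u$ is orthogonal to all infinitesimal motions, then*
$$Q(u):=\iint_{\text{disagree}}|\hat d_{ab}-d_{ab}|\,d\mu\,d\mu\ge c\|u\|^2.$$

Part (b) justifies a perceptron-style correction. Split the landmarks into batches of sizes $m_k=\lceil\lambda^{1/3}(1+c_1)^k\rceil$, continuing while the total is at most $\lambda V(R)/(2R)$. For the current placement $\Phi_k$, let
$$\psi(a,b)=\big(1\{d_{ab}\le1\}-1\{\hat d_{ab}\le1\}\big)\,\hat\theta_{ab},$$
where $\hat\theta_{ab}$ is the direction of $\Phi_k(a)-\Phi_k(b)$. Update every core node and every later landmark by
$$\Phi_{k+1}(a)=\Pi_a\Big(\Phi_k(a)-\frac{\gamma}{pm_k}\sum_{b\in\text{batch }k,\ ab\text{ observed}}\psi(a,b)\Big).$$
Here $\Pi_a$ projects onto the ball of radius $\delta/2$ about $\Phi_0(a)$, and $\gamma,c_1$ are small constants.

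The update defines $\Phi_k$ on all types. A landmark's placement uses only its bits toward anchors and earlier batches, so each batch is a fresh sample. The core nodes are a fresh sample for the final map $\Phi$.

**Lemma 6.3** *Outside a further negligible event, determined by the anchors and landmarks, an isometric image of $\Phi$ satisfies $|\Phi-x|\le\delta$. The expectation of $\|\Phi-x\|^2$, restricted to this good event, is at most $C/\lambda^2$.*

**Proof:** Let $I_k$ be an isometry minimizing $\varepsilon_k=\|\Phi_k-I_kx\|$. Suppose that
$$\sup|I_kx-x|\le\delta/4. \tag{7}$$
Then $I_kx_a$ lies in the ball defining $\Pi_a$, so projection does not increase the distance to it. Work in coordinates where $I_k$ is the identity. The field $u=\Phi_k-x$ is bounded by $\delta$. By minimality, it is orthogonal to the infinitesimal motions.

Let $G(a)$ be the mean of $\psi(a,b)$ over $b$. On a disagreeing pair,
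$$|d_{ab}-1|\le2\max(|u_a|,|u_b|),\qquad\psi(a,b)\cdot(u_a-u_b)=|\hat d_{ab}-d_{ab}|+O(|u_a-u_b|^2).$$
Antisymmetry of $\psi$, (5) and Lemma 6.2(b) give
$$\int u\cdot G\,d\mu\ge cQ(u)-C\int|u|^3d\mu\ge c\varepsilon_k^2.$$
Also $|G(a)|\le C(|u_a|+\varepsilon_k+\Lambda_{\varepsilon_k}(a))$, so $\|G\|\le C\varepsilon_k$ by Lemma 6.2(a). For small $\gamma$, it follows that $\|u-\gamma G\|\le(1-c)\varepsilon_k$.

The actual step differs from $\gamma G$ by a centered noise $\xi_k$. By (5), disagreeing pairs have measure at most $C\varepsilon_k$. Thus $E\|\xi_k\|^2\le C\varepsilon_k/m_k$, and, given the past,
$$E\varepsilon_{k+1}^2\le(1-c)^2\varepsilon_k^2+C\varepsilon_k/m_k\le(1-c)\varepsilon_k^2+C/m_k^2. \tag{8}$$

It remains to maintain (7). By the bounded differences inequality, it is negligible that $\|\xi_k\|>m_k^{-1/4}$ for some $k$. Until that happens, and while (7) holds,
$$\varepsilon_{k+1}\le(1-c)\varepsilon_k+m_k^{-1/4},\qquad\|\Phi_{k+1}-\Phi_k\|\le C\varepsilon_k+m_k^{-1/4}.$$
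Summing gives $\|\Phi_k-x\|\le C\lambda^{-1/12}$ in the original coordinates. Since $I_k$ is affine, also $\sup|I_kx-x|\le C\lambda^{-1/12}$. So (7) persists.

Finally, $\varepsilon_0\le C/m_0$. For small $c_1$, induction in (8), restricted to the good events, gives $E\varepsilon_k^2\le C/m_k^2$. The last batch has size at least $c\lambda$. ■

**Averaging.** Put $\kappa=1+1/R$, and fix $M\ge2$, $\tau\le1$ and $B\ge8$. Let $\hat s_e,\hat\theta_e$ be the slacks and directions of the $n$ core nodes under $\Phi$. The window predicts a core pair $e=(i,j)$ as follows.

1. If $|\hat s_e|>B$, give probability $1-\hat s_e^{-2}$ to $\mathrm{sign}(\hat s_e)$.
2. Otherwise, draw $t$ uniformly from $[p/\kappa,p]$. Form (4) from $\Phi$ and the observed core pairs other than $e$, and output
$$q_e(\sigma)=\Big\langle\exp\Big(-\phi\Big(\sigma\,\frac{\hat s_e+M\hat\theta_e\cdot(g_i-g_j)}\tau\Big)\Big)\Big\rangle. \tag{9}$$

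This rule is unchanged by isometries of $\Phi$. Let $\hat F(t)$ be the code length of the system built from $\Phi$ and the true signs. Let $F(t,M,\tau,B)$ be the one built from the true positions, which is ensemble (II).

**Lemma 6.4** *$EF(t,M,\tau,B)\le n(D\log M+C)$, uniformly in $t$, $B$ and $\tau\le1$.*

**Proof:** Let $z_i=\min(1,\min_j|s_{ij}|)$. By (5), $E\log(1/z_i)\le C$. The set where $|g_i|\le z_i/(4M)$ for all $i$ has Gaussian measure at least $\prod_ic(z_i/M)^D$. On this set $\Psi\le\sum_e\phi(|s_e|/2)$, whose expectation is at most $Cn$. ■

The next lemma, also proved in the appendix, bounds the cost of using $\Phi$ in place of the true positions.

**Lemma 6.5** *Fix $\Phi$ with $|\Phi-x|\le\delta$, and put $v=\lambda(\Phi-x)$. Let*
$$\mathcal E=n(1+\|v\|^2)\Big(\frac{C\log M}M+C_{M,\tau}B^{-\nu}+o(1)\Big),$$
*where $o(1)$ is uniform in $\Phi$ and $\mu$ for fixed $M,\tau,B$. Then*
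$$EF(t,M,\tau,B/2)-\mathcal E\le E\hat F(t)\le EF(t,M,\tau,2B)+\mathcal E.$$
*The expected total loss on pairs with $|\hat s_e|>B$ is also at most $\mathcal E$.*

**Lemma 6.6** *There are $M,\tau,B$, depending only on $D,p,R$, with the following property for large $N$. The expected loss of a window, summed over all its core pairs and restricted to the good events, is at most $(1+2/R)Dn/p$.*

**Proof:** The prediction for $e$ does not depend on $\omega_e$. So $p(1-1/\kappa)$ times the expected total loss of (9) equals the expected loss of a sequential procedure. That procedure takes the pairs with $|\hat s_e|\le B$ and marks in $(p/\kappa,p]$, and predicts each from those with smaller marks. Its losses telescope to $\hat F(p)-\hat F(p/\kappa)$.

The Gaussian density on $\mathbb R^D$ with scale $M$ is at least $\kappa^{-D}$ times the one with scale $M/\kappa$. Together with (6), this gives
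$$f(p,M,\tau,2B)\le D\log\kappa+f(p,M/\kappa,\tau,2B)=D\log\kappa+f(p/\kappa,M,\kappa\tau,2\kappa B).$$
By Lemma 6.5, the telescoped loss per core node is therefore at most
$$D\log\kappa+f(p/\kappa,M,\kappa\tau,2\kappa B)-f(p/\kappa,M,\tau,B/2)+2E\mathcal E/n+o(1).$$
The convergence is uniform over windows, because Theorem 4.3 applies to every sequence of them.

Lemma 6.3 gives $E\|v\|^2\le C$. First choose $M$ to make the term $\log M/M$ small. The limit $f_\infty(\tau)=\lim_{B\to\infty}f(p/\kappa,M,\tau,B)$ exists by monotonicity, and it is bounded on $(0,1]$ by Lemma 6.4. The differences $f_\infty(\kappa\tau)-f_\infty(\tau)$ telescope along $\tau=\kappa^{-1},\kappa^{-2},\dots$, so one of them is below any prescribed positive number. Choose that $\tau$, and then take $B$ large.

Including the pairs with $|\hat s_e|>B$, the loss per core node now exceeds $D\log\kappa/(p(1-1/\kappa))$ by as little as we wish. This quantity is at most $\kappa D/p$. ■

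**The predictor.** If the target nodes have no observed common neighbor, assign the link probability $1/(N\lambda)$. Otherwise declare both nodes core, draw the other roles at random, and use a uniformly chosen window that contains both. Clip its answer to $[\lambda^{-2},1-\lambda^{-2}]$. If any step cannot be carried out, answer $1/2$.

**Theorem 6.7** *Under (1),*
$$\boxed{L^*\longrightarrow D\,\frac{1-p}p.}$$
*Moreover, there is a constant $C_D$ such that, for every fixed $h\ge C_D$, some randomized predictor $q$ reads $h$ hops and satisfies*
$$\limsup L(q)\le\Big(1+\frac{C_D}h\Big)D\,\frac{1-p}p.$$
*Its number of arithmetic operations is polynomial in $\Delta$ and the size of the neighborhood it reads.*

**Proof:** Each placement round uses two-hop paths, so the predictor reads $O(R)$ hops. Choose $R$ proportional to $h$. The only step that is not plainly polynomial is (9), which averages a bounded Lipschitz function. By (3) and Lemma 4.1(b), polynomially many Langevin steps and repetitions compute it to accuracy $\lambda^{-4}$, outside a negligible event.

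Consider pairs with no observed common neighbor. The non-links among them cost $O(1/\lambda)$ per node. A link has no observed common neighbor with probability at most $e^{-c\lambda}$, so these links cost $O(\lambda e^{-c\lambda}\log N)$ per node. This tends to zero by (1).

Every other pair is at distance at most 2, and there are $O(\lambda)$ of them per node. Rounding and clipping add $O(\lambda^{-2})$ to each loss. Each clipped loss is at most $2\log\lambda$, so negligible events in nearby windows contribute $o(1)$ per node.

Outside such events, a core pair at distance at most 2 lies in the window of every anchor within $R-2$ of its midpoint. There are at least $(1-o(1))\lambda V(R-2)/R$ of these anchors. The expected number of windows is $N/R$, and a good window has $(1+o(1))\beta\lambda V(R)$ core nodes. Conditioning both targets to be core contributes a factor $\beta^{-2}$. Each pair is hidden with probability $1-p$, independently of its prediction. Summing Lemma 6.6 over the windows gives
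$$\limsup L(q)\le\frac1\beta\Big(\frac R{R-2}\Big)^D\Big(1+\frac2R\Big)D\,\frac{1-p}p.$$
This proves the second claim. Letting $R\to\infty$ and using Theorem 5.3 proves the first. ■

**Corollary 6.8** *The conditional entropy of all hidden pairs, given the observed ones, is $ND\log(1/p)+o(N)$. Also,*
$$\limsup\mathrm{Err}^*\le\frac{D(1-p)}{2p\log2},\qquad\limsup\big(\mathrm{Err}(q)-\mathrm{Err}^*\big)\le\frac{C_{D,p}}{\sqrt h}.$$

**Proof:** Theorem 6.7 gives $\ell(t)\to D/t$ for every $t\in(0,1)$. Integrate over $[p,1]$, using (2) and $\ell(t)\le\ell(p)$.

Let $\pi_e$ be the posterior probability of a link. Its binary entropy is at least $2\log2\cdot\min(\pi_e,1-\pi_e)$, which bounds $\mathrm{Err}^*$.

When $q$ and the Bayes rule decide differently, the excess error is $|2\pi_e-1|$. Pinsker's inequality then gives $\mathrm{KL}(\pi_e\|q_e)\ge(2\pi_e-1)^2/2$. Fix $z\le1/2$. Pairs with $|2\pi_e-1|\le z$ have entropy at least $1/2$, so they contribute at most $2zL^*$. The remaining pairs contribute at most $2(L(q)-L^*)/z$. Take $z=h^{-1/2}$. ■

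## 7 Summary and Discussion

We have found the exact asymptotic Bayes loss of link prediction in the deterministic latent space model, under (1). Each node contributes $D(1-p)/p$ nats, however many neighbors it has. A bounded neighborhood contains nearly all the useful information, and polynomial time suffices to extract it. This supports the locality of the popular heuristics. Their weakness is that a count fluctuates with the number of nodes that happen to fall in a region, which costs a factor of order at least $\sqrt\Delta$ in mistakes.

The results are asymptotic, and we prove only that suitable tuning constants for the predictor exist. We have not treated $D=1$, distinct radii, or the non-deterministic link function. The scaling argument suggests that an unknown radius at each node would replace $D$ by $D+1$, but we leave this open.

## 8 Appendix

**Spherical averages.** We use Fourier decay on the sphere, as (Bourgain, 1986) did for distances in sets of positive measure. For bounded $\alpha$ on $S^{D-1}$ and $t\in[1/2,2]$, put
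$$T_t^\alpha\chi(x)=\int\alpha(\theta)\chi(x-t\theta)\,d\theta.$$
Write $T_t$ when $\alpha=1$. This operator has Fourier multiplier $m(t\xi)$, where $m$ is the transform of $\alpha\,d\theta$. For smooth $\alpha$, we have $|m(\xi)|\le C(1+|\xi|)^{-(D-1)/2}$ (Stein, 1993, Chapter VIII). Since $D\ge2$, approximation in $L^1$ shows that $m$ is continuous and vanishes at infinity for every bounded $\alpha$. We need three consequences.

(F1) $T_t^\alpha\to T_1^\alpha$ in operator norm on $L^2$ as $t\to1$.

(F2) $T_1^\alpha$ is compact on $L^2$ of any bounded set.

(F3) If $0\le\chi\le1$ and $\int\chi=z$, then $\|T_t\chi\|_2\le Cz^{(1+\nu)/2}$.

For (F3), split the frequencies at radius $\rho$. Plancherel's identity gives $\|T_t\chi\|_2^2\le C(\rho^Dz^2+z/\rho)$. Take $\rho=z^{-\nu}$.

We also need an infinitesimal form of the theorem of (Beckman & Quarles, 1953).

**Lemma 8.1** *Let $R\ge5$ and $v\in L^2(B(R);\mathbb R^D)$. Suppose $(z-x)\cdot(v(z)-v(x))=0$ for almost every pair in $B(R)$ at distance 1. Then $v$ is an infinitesimal motion.*

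**Proof:** Mollification preserves the hypothesis on $B(9/2)$, so first suppose $v$ is smooth there. Fix $x\in B(3)$. Subtract an infinitesimal motion so that $v(x)=0$ and the derivative $S$ at $x$ is symmetric. Differentiating the hypothesis in $x$, along the unit sphere about $z=x+\theta$, shows that $v(x+\theta)+S\theta$ is parallel to $\theta$. Hence
$$v(x+\theta)=-S\theta+(\theta^TS\theta)\theta.$$
For orthonormal $a,b$, the points $x+\frac{\sqrt3}2a\pm\frac12b$ are at distance 1. The hypothesis for them reads $\frac34(a^TSa-b^TSb)=0$. So $S$ is scalar, and $v$ agrees with an infinitesimal motion on the unit sphere about $x$.

Every $z\in B(2)$ lies on such a sphere. The symmetric derivative at $z$ is scalar and vanishes in tangential directions, so it is zero. Thus $v$ is an infinitesimal motion on $B(2)$. This conclusion survives removing the mollification.

Subtract that motion. If $v=0$ on $B(\rho)$ with $\rho\ge2$, then almost every $x\in B(\rho+1/2)\cap B(R)$ has $\theta\cdot v(x)=0$ for a set of directions of positive measure. So $v(x)=0$. Iterating covers $B(R)$. ■

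**Proof of lemma 6.2.** (a) Split the types $b$ according to $J<|u_b|\le2J$, for $J=K,2K,4K,\dots$ with $J<\delta$. Each class has a position density $\chi\le1$ with $\int\chi\le\|u\|^2/J^2$. Its contribution to $\Lambda_K$ is at most $C\int_{|t-1|\le12J}T_t\chi\,dt$. By (F3), this has norm at most $C\|u\|^{1+\nu}J^{-\nu}$. Sum over $J$.

(b) Suppose the claim fails. Then there is a sequence of windows and fields with $\delta\to0$, $\varepsilon=\|u\|>0$ and $Q(u)/\varepsilon^2\to0$. Put $v=u/\varepsilon$. Write $x_b=x_a-t\theta$, and decompose $\mu\otimes\mu=\int t^{D-1}P_t\,dt$. Under $P_t$, the pair $(x_a,\theta)$ has density $w(x_a)w(x_a-t\theta)$, and the bits have their conditional laws. For $t$ near 1,
$$\hat d_{ab}-d_{ab}=\varepsilon\,\theta\cdot(v_a-v_b)+O(\delta\varepsilon|v_a-v_b|). \tag{10}$$
There is $c_0\in(0,1)$ such that every type $a$ has a set $\Theta_a$ of directions, of measure at least $c_0$, with two properties. For $\theta\in\Theta_a$, we have $|\theta\cdot v_a|\ge c_0|v_a|$, and $x_a-t\theta\in B(R-\delta)$ for all $t\in[0.9,1.1]$. To obtain it, remove a thin equatorial band from a cap of directions for which $x_a-\theta$ lies well inside the ball.

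*Step 1: $|v|^2$ is uniformly integrable.* Let $S_K=\{|v|>K\}$. Take $a\in S_{4K/c_0}$, $b\notin S_K$ and $\theta\in\Theta_a$. By (10), $|\hat d_{ab}-d_{ab}|\ge2\varepsilon K$, with the sign of $\theta\cdot v_a$. So the pair disagrees if $\varepsilon K/2<|t-1|\le\varepsilon K$ and $t$ is on the appropriate side of 1.

By (F3) and Markov's inequality,
$$P_t(S_K\times S_K)\le C\mu(S_K)^{1+\nu/2}\le CK^{-\nu}\mu(S_K).$$
Different dyadic values of $K$ use disjoint ranges of $t$. Therefore
$$\frac{Q(u)}{\varepsilon^2}\ge\sum_{K=K_0,2K_0,\dots}K^2\Big(c\,\mu(S_{4K/c_0})-CK^{-\nu}\mu(S_K)\Big).$$
Since $\sum_KK^2\mu(S_K)\le C$, this gives $\int_{S_{4K_0/c_0}}|v|^2d\mu\le CK_0^{-\nu}+o(1)$.

*Step 2: $\int|\theta\cdot(v_a-v_b)|^2dP_1\to0$.* By step 1, it suffices to show, for fixed $K,z>0$, that
$$P_1\big(|v_a|,|v_b|\le K,\ |\theta\cdot(v_a-v_b)|\ge4z\big)\to0.$$
Partition $B(K)$ into finitely many cells $C_k$ of diameter at most $z/2$, and pick $y_k\in C_k$. The event above is covered by the finitely many events
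$$\Gamma=\{v_a\in C_k,\ v_b\in C_l,\ \pm\theta\cdot(y_k-y_l)\ge3z\}.$$
On $\Gamma$, (10) gives $\pm(\hat d_{ab}-d_{ab})\ge z\varepsilon$. So these pairs disagree for all $t$ in an interval of length $z\varepsilon$ adjacent to 1. Since $Q(u)/\varepsilon^2\to0$, the average of $P_t(\Gamma)$ over that interval tends to zero.

Now $P_t(\Gamma)=\int\chi_k\,T_t^\alpha\chi_l$, where $\chi_k\le1$ is the position density of $\{v\in C_k\}$ and $\alpha$ is a fixed indicator. By (F1), $P_1(\Gamma)\to0$.

*Step 3: contradiction.* Let $\bar v(x)$ be $w(x)$ times the conditional mean of $v$ at position $x$. It is bounded in $L^2$, so along a subsequence it converges weakly to some $v^*$ supported in $B(R)$. Test step 2 against smooth functions of $(x,\theta)$ supported where $x$ and $x-\theta$ are interior to $B(R)$. This shows that $v^*$ satisfies the hypothesis of Lemma 8.1. It is also orthogonal to all infinitesimal motions, so $v^*=0$.

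By (F2), applied to the entries of $\theta\theta^T$, we get $\int(\theta\cdot v_a)(\theta\cdot v_b)\,dP_1\to0$. But the sets $\Theta_a$ give $\int|\theta\cdot v_a|^2dP_1\ge(1-\delta)c_0^3$. Expanding the square contradicts step 2. ■

**Proof of lemma 6.5.** For $e=(i,j)$, let $U_e=\max(|v_i|,|v_j|)$, so that $|\hat s_e-s_e|\le2U_e$. Call a node an *outlier* if $|v_i|>B/4$, and an *inlier* otherwise. Define
$$O=\{e:U_e>B/4,\ |s_e|\le6U_e\}.$$
This set contains every pair that touches an outlier and has $|\hat s_e|\le B$ or $|s_e|\le B/2$. Charge each pair to its endpoint with the larger error and apply (5). For every nonnegative function $\chi$,
$$E\sum_{e\in O}\chi(U_e)\le Cn\int_{|v|>B/4}|v|\,\chi(|v|)\,d\mu. \tag{11}$$
In particular, $E|O|\le Cn\|v\|^2/B$.

*Pairs with $|\hat s_e|>B$.* Outside $O$, such a pair has the correct sign, $|s_e|\ge B/2$ and $|\hat s_e|\ge2|s_e|/3$. Its loss is at most $C/s_e^2$, for an expected total of at most $Cn/B$. Inside $O$, the loss is at most $2\log(8U_e)$. By (11), these losses total at most $Cn\|v\|^2(\log B)/B$. This proves the last claim of the lemma.

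*Recentering.* For pairs with $|\hat s_e|\le B$,
$$\hat s_e=s_e-\rho_e+\hat\theta_e\cdot(v_i-v_j),\qquad|\hat\theta_e-\theta_e|\le CU_e/\lambda,$$
where $0\le\rho_e=\lambda d_{ij}(1-\theta_e\cdot\hat\theta_e)\le CU_e^2/\lambda$. Let $F^\circ$ be the code length obtained from $\hat F(t)$ by replacing $\hat s_e$ with $s_e-\rho_e$ in each term, keeping the same terms. Then $\hat F(t)$ is $F^\circ$ with the Gaussian mean moved to $(v_i/M)_i$. Lemma 4.1(c) gives
$$E|\hat F(t)-F^\circ|\le(EF^\circ+Cn\|v\|^2)/M. \tag{12}$$

*Pairs of inliers.* For these pairs, $\{|s_e|\le B/2\}\subset\{|\hat s_e|\le B\}\subset\{|s_e|\le2B\}$. Their coefficients in $F^\circ$ differ from the true ones by $O(1/\lambda)$. Consider the system consisting of the inlier terms only. By Lemma 4.1(a,b) and Cauchy–Schwarz, replacing one set of coefficients by the other changes its expected code length by $o(n)$.

*Pairs in $O$.* Start from any system of inlier pairs with $|s_e|\le2B$ and true coefficients. Add any subset of the terms in $O$, with either true coefficients or those of $F^\circ$. Since $\sigma_es_e\ge0$, Lemma 4.1(a) bounds the increase in code length by
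$$\sum_{e\in O}\Big(\log2+\frac{CU_e^2/\lambda+M\langle|g_i|+|g_j|\rangle}\tau\Big). \tag{13}$$
By (11) and $|v|\le\delta\lambda$, the terms $U_e^2/\lambda$ have expected sum at most $Cn\delta\|v\|^2$. Outliers are isolated in the starting system, so $\langle|g_i|\rangle\le\sqrt D$ for them.

Let $k_j$ count the pairs of $O$ at an inlier $j$. Given the type of $j$, it is binomial with mean at most $C\lambda\Lambda_{B/(4\lambda)}(j)$. Lemma 6.2(a) gives
$$E\sum_jk_j^2\le E|O|+Cn\|v\|^{2+2\nu}B^{-2\nu}.$$
Lemmas 4.1(b) and 6.4 give $E\langle|g|^2\rangle\le Cn\log M$. By Cauchy–Schwarz, the expectation of (13) is at most
$$\mathcal E'=n(1+\|v\|^2)\big(C_{M,\tau}B^{-\nu}+o(1)\big).$$

For the upper bound, start from the inlier terms of $F^\circ$ with true coefficients, whose code length is at most $F(t,M,\tau,2B)$. Apply Lemma 4.1(a) once, changing their coefficients and adding the terms in $O$ together. This gives $EF^\circ\le EF(t,M,\tau,2B)+\mathcal E'$.

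For the lower bound, delete the terms in $O$ from $F(t,M,\tau,B/2)$, at expected cost at most $\mathcal E'$. The remaining pairs are all inlier terms of $F^\circ$. Hence $EF^\circ\ge EF(t,M,\tau,B/2)-\mathcal E'$, after enlarging the $o(1)$ term. Combining these two bounds with (12) and Lemma 6.4 completes the proof. ■
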